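# Limited-Memory Self-Conditioning: An Exact Law and a Threshold at Half the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic block BFGS method of Gower, Goldfarb and Richtárik can draw its sketch from a factor of its own metric. When nothing is discarded, this self-conditioning sketch learns the Hessian at a rate independent of the condition number. We determine what it learns when only the last $M$ blocks of $q$ columns are kept. For a quadratic in $d$ variables and a rotation-invariant form of the sketch, we find the equilibrium law of the metric in closed form, for every Hessian. The outcome is governed by the integer $r=(2M+1)q-d$. The mean metric approximates every inverse Hessian up to a fixed factor if and only if $r>0$. In that case the metric removes exactly the $r$ smallest eigenvalues, and the method has an asymptotic linear rate bounded independently of them. The largest eigenvalue is never removed. With small memory and large blocks, the condition number improves by a factor of at most $O(M)$.

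## 1 Introduction

We study the limited-memory self-conditioning variant of the stochastic block BFGS method [4] for the problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).$$
The method iterates
$$x_{t+1}=x_t-\eta H_tg_t,$$
where $g_t$ is a variance-reduced gradient. The metric $H_t$ is built from products of the Hessian $A$ with the last $M$ sketching matrices $D_i\in\mathbb R^{d\times q}$.

The authors of [4] argue that the ideal sketch consists of columns of $A^{-1/2}$. They substitute columns of a factor of the current metric, and develop a limited-memory factored form for this purpose. The result is a feedback loop: the metric selects the sketch, the sketch updates the metric, and the oldest block is forgotten. We ask:

> *What does the self-conditioning sketch learn when it keeps forgetting, and how much memory does it need in order to condition the problem?*

On quadratics, with Gaussian randomness, the loop can be solved exactly. In equilibrium the stored subspace, with orthonormal basis $X$, has density proportional to
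$$\det(X^TAX)^{-(M+1)q/2}.$$
Exponent $0$ would be the Gaussian sketch and exponent $-d/2$ the ideal sketch. Each stored block thus moves the law a fixed step from the first towards the second. The behaviour of the metric changes abruptly about halfway.

### 1.1 Contributions

**(a) Exact law.** We identify the equilibrium for every Hessian, block size and memory with $(M+1)q<d$, and prove convergence to it from any start (Theorem 1).

**(b) Memory threshold.** We show that in equilibrium
$$\inf_{A\succ0}\lambda_{\min}\big(\mathbb E[H_t]A\big)=\frac{\max\{r,0\}}{(M+1)q},\qquad r=(2M+1)q-d$$
(Theorem 2).

**(c) Eigenvalues removed.** For $r\ge0$ the metric removes the $r$ smallest eigenvalues and no more. It never removes the largest (Theorem 3). A Gaussian sketch does the opposite: it removes large eigenvalues and leaves the smallest.

**(d) Convergence.** Above the threshold, the asymptotic rate of the stochastic method is bounded independently of the $r$ smallest eigenvalues. Below it, one small eigenvalue can stall the method for arbitrarily long (Theorem 4). For one small eigenvalue and a stronger memory condition, we give a non-asymptotic bound that is logarithmic in that eigenvalue (Theorem 5).

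### 1.2 Background and Related Work

Self-conditioning was proposed for matrix inversion by Gower and Richtárik [5]. Lin, Ye and Zhang [8] proved that BFGS with such scaled directions reduces a trace measure of the Hessian error by the factor $1-1/d$ per step. Liu, Chen and Luo [9] obtained $1-q/d$ for blocks. These rates do not involve the condition number, but they require the whole matrix to be stored.

With limited memory, the analyses in [4, 11, 14] rest on worst-case bounds for the spectrum of $H_t$. Those bounds do not distinguish between sketches, and the resulting rates degenerate as the smallest eigenvalue of $A$ tends to zero. The form of the metric for a given subspace, and the factored update, are in Gratton, Sartenaer and Tshimanga [6]. The effect of Gaussian sketches on large eigenvalues is well understood [3, 7].

Directions orthogonalized against a sliding window also occur in accelerated Kaczmarz methods [12, 13]. We are not aware of published work that identifies the law of the window or a memory threshold.

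Our main tool is Chikuse's matrix angular Gaussian density [2]. Proving stationarity through a symmetric law on an enlarged state is standard for Gibbs samplers and basis-exchange walks; see, for example, [1].

## 2 Limited-Memory Self-Conditioning Sketch

Given a sketch $D_i$ and its Hessian product $Y_i$, put $\Delta_i=(D_i^TY_i)^{-1}$ and $V_i=I-D_i\Delta_iY_i^T$. The block BFGS update and its factored form in [4, Section 3.2] are
$$H\mapsto V_iHV_i^T+D_i\Delta_iD_i^T,\qquad L\mapsto V_iL+D_i\Delta_i^{1/2}I_{C_i:},$$
where $C_i$ is a set of $q$ indices. The limited-memory matrices $H_t$ and $L_t$ result from applying the last $M$ updates to a base matrix $\gamma I$ and to a factor $L^0$ of it. The next sketch is $D_{t+1}=L_tI_{:C_{t+1}}$.

If $C_{t+1}$ avoids the stored index sets, then $I_{C_i:}I_{:C_{t+1}}=0$, and
$$D_{t+1}=V_t\cdots V_{t-M+1}\,\Omega_{t+1},\qquad \Omega_{t+1}=L^0I_{:C_{t+1}}.\tag{1}$$
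We call $\Omega_{t+1}$ the *seed*.

Our version of the sketch differs from that of [4] in two respects. First, we always avoid the stored indices; a uniformly drawn $C_{t+1}$ does so with probability at least $1-Mq^2/d$. Second, [4] takes $\gamma=1$ and $L^0=I$, whereas we take $L^0$ to be $\sqrt\gamma$ times a fresh uniformly random orthogonal matrix. Only the span of a sketch matters, so this amounts to using Gaussian seeds.

> **Algorithm 1: Self-Conditioning Block L-BFGS**
>
> **inputs:** $w_0=x_0$, stepsize $\eta$, scale $\gamma$, block size $q$, memory $M$, inner loop length $N$. Set $t=0$.
>
> **for** $j=0,1,2,\dots$
> 1. Compute $\nabla f(w_j)$.
> 2. Repeat $N$ times:
>    - Form $D_t$ from a new seed and the stored blocks as in (1). Compute $Y_t$ and keep the last $M$ blocks.
>    - Sample $S_t\subseteq[n]$ uniformly and set $g_t=\nabla f_{S_t}(x_t)-\nabla f_{S_t}(w_j)+\nabla f(w_j)$.
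>    - Set $x_{t+1}=x_t-\eta H_tg_t$ and increase $t$ by one.
> 3. Set $w_{j+1}=x_t$.

Here $f_S$ is the average of the $f_i$ with $i\in S$.

**Assumption 1.** *The $f_i$ are quadratic and $A=\nabla^2f$ is positive definite. The products $Y_t=AD_t$ are exact. The seeds are independent standard Gaussian matrices, independent of the subsamples. Finally, $M,q\ge1$ and $(M+1)q<d$.*

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_1,\dots,u_d$. We write $\kappa(\cdot)$ for the ratio of largest to smallest eigenvalue, and set
$$k=Mq,\qquad \nu=k+q,\qquad m=d-k,\qquad s=d-\nu,\qquad r=k-s.$$
Note that $k+\nu=d+r$ and $m+s=d-r$.

Let $\mathcal D_t$ be the span of the stored blocks, with orthonormal basis $X_t$, and let $\Pi_t$ be the $A$-orthogonal projector onto it. If the stored blocks are mutually $A$-orthogonal, then $V_t\cdots V_{t-M+1}=I-\Pi_t$, so $D_{t+1}$ is $A$-orthogonal to all of them. By induction, any $M+1$ consecutive blocks are mutually $A$-orthogonal. Each has rank $q$ almost surely.

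Let $P_t=A^{1/2}\Pi_tA^{-1/2}$, the orthogonal projector onto $A^{1/2}\mathcal D_t$. Let $Z_t$ be an orthonormal basis of the orthogonal complement of $A^{1/2}\mathcal D_t$. Expanding the updates gives
$$K_t:=A^{1/2}H_tA^{1/2}=P_t+\gamma(I-P_t)A(I-P_t).\tag{2}$$
Once $M$ blocks are stored, $H_tA$ has $k$ eigenvalues equal to $1$. Its other eigenvalues are those of the $m\times m$ matrix $\gamma Z_t^TAZ_t$. We write
$$\mu_t^-=\lambda_{\min}(Z_t^TAZ_t),\qquad \mu_t^+=\lambda_{\max}(Z_t^TAZ_t)$$
for the ends of the spectrum that remains after preconditioning.

## 3 Equilibrium of the Metric

Let $\mathcal G(a,b)$ be the law on $a$-dimensional subspaces of $\mathbb R^d$ whose density with respect to the uniform law is proportional to $\det(X^TAX)^{-b/2}$. Throughout, $X$ is an orthonormal basis of the subspace and $dX$ is the uniform law.

We use the following result of Chikuse [2]. If $\Omega$ is a standard Gaussian $p\times a$ matrix and $\Sigma\succ0$, then the span of $\Sigma^{1/2}\Omega$ has density
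$$\det(\Sigma)^{-a/2}\det(X^T\Sigma^{-1}X)^{-p/2}.\tag{3}$$
In particular, the Gaussian sketch has law $\mathcal G(a,0)$ and the ideal sketch $A^{-1/2}\Omega$ has law $\mathcal G(a,d)$.

Three lemmas support the analysis. Their proofs are postponed to Sections 7–9. Put $\mathcal B_i=\operatorname{span}(A^{1/2}D_i)$. The tuple $(\mathcal B_{t-M+1},\dots,\mathcal B_t)$ of mutually orthogonal subspaces is a Markov chain, which we call the *memory chain*.

**Lemma 1.** *If $A=I$, there are $t_0$ and $c>0$ such that, from every starting tuple, the law of the memory chain after $t_0$ steps is at least $c$ times the uniform law.*

**Lemma 2.** *Let $\psi$ be a smooth function on the $a$-dimensional subspaces of $\mathbb R^d$ and let $\Theta\in\mathbb R^{d\times d}$. Denote by $\partial_\Theta\psi$ the derivative of $\psi(\operatorname{span}(I+\epsilon\Theta)X)$ at $\epsilon=0$. Then*
$$\int\Big[\partial_\Theta\psi+\big(a\operatorname{Tr}\Theta-d\operatorname{Tr}(X^T\Theta X)\big)\psi\Big]dX=0.\tag{4}$$
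*Consequently, if $\operatorname{span}X\sim\mathcal G(a,b)$ and $P$ projects orthogonally onto $\operatorname{span}(A^{1/2}X)$, then*
$$(d-b)\,\mathbb E[XX^T]+b\,\mathbb E[P]=aI.\tag{5}$$

**Lemma 3.** *Let $a,b\ge1$ be integers with $J:=a+b\le d$. Let $\operatorname{span}X\sim\mathcal G(a,b)$ and $\mu=\lambda_{\min}(X^TAX)$. Then*
$$\mathbb P(\mu\le x)\le 3d^{5/2}\sqrt{x/\lambda_J}\qquad\text{for }x>0,\tag{6}$$
$$\mathbb E[1/\mu]\le\frac{a\,(d-J-1)}{(j-J-1)\,\lambda_j}\qquad\text{for }J+2\le j\le d.\tag{7}$$

### 3.1 Law of the Memory

**Theorem 1.** *Suppose Assumption 1 holds. The memory chain has a unique stationary law, and converges to it geometrically in total variation from any start. Under this law,*
$$\mathcal D_t\sim\mathcal G(k,\nu),\qquad \operatorname{span}Z_t\sim\mathcal G(m,s).$$
*Moreover, given their sum, $M+1$ consecutive subspaces $\mathcal B_i$ form a uniformly random orthogonal decomposition of it.*

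*Proof.* For a subspace $\mathcal W$ with orthonormal basis $W$, put $\phi(\mathcal W)=\det(W^TA^{-1}W)$. Take $\mathcal W=A^{1/2}\mathcal D_t$, $Z=Z_t$ and $\Sigma=Z^TAZ$. In the basis $[W,Z]$, the matrix $\Sigma^{-1}$ is the Schur complement of $W^TA^{-1}W$ in $A^{-1}$. Hence, for any $U$ with orthonormal columns,
$$\phi(\mathcal W\oplus\operatorname{span}ZU)=\phi(\mathcal W)\det(U^T\Sigma^{-1}U).$$
Taking $U=I$ gives $\det\Sigma=\phi(\mathcal W)\det A$.

The next block $\mathcal B_{t+1}$ is spanned by $ZZ^TA^{1/2}\Omega_{t+1}$. The columns of $Z^TA^{1/2}\Omega_{t+1}$ are independent Gaussians with covariance $\Sigma$. By (3), the density of $\mathcal B_{t+1}$ among the $q$-dimensional subspaces of $\mathcal W^\perp$ is
$$\det(A)^{-q/2}\;\phi(\mathcal W)^{s/2}\;\phi(\mathcal W\oplus\mathcal B_{t+1})^{-m/2},\tag{8}$$
where we used $m-q=s$.

Give the stored tuple the density proportional to $\phi(\mathcal W)^{-s/2}$ with respect to the uniform law on tuples. By (8), the extended tuple $(\mathcal B_{t-M+1},\dots,\mathcal B_{t+1})$ then has density proportional to
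$$\phi(\mathcal B_{t-M+1}\oplus\dots\oplus\mathcal B_{t+1})^{-m/2}.$$
This depends only on the sum, which gives the last claim. It also shows that the last $M$ blocks have the same law as the first $M$. The proposed law is therefore stationary.

Since $\phi(\mathcal W)=\det(Z^TAZ)/\det A$, we have $\operatorname{span}Z\sim\mathcal G(m,s)$. By (3), a uniform $\mathcal D_t$ corresponds to a density proportional to $\phi^{-d/2}$ for $\mathcal W$. The stationary density of $\mathcal D_t$ is thus proportional to
$$\phi(A^{1/2}\mathcal D_t)^{(d-s)/2}=\det(X_t^TAX_t)^{-\nu/2}.$$

Finally, (8) is bounded below by a positive constant, so the transition kernel dominates a multiple of the kernel for $A=I$. Lemma 1 gives Doeblin's condition, and with it uniqueness and geometric convergence. ∎

We say the method is *in equilibrium* if its memory has the stationary law. Doeblin's condition also gives the strong law of large numbers, from any start, for bounded functions of successive segments of the chain [10].

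### 3.2 Mean Metric

**Theorem 2.** *Suppose Assumption 1 holds. In equilibrium,*
$$\frac r\nu I\preceq\mathbb E[P_t]\preceq\frac M{M+1}I,$$
*and for every $\gamma>0$,*
$$\inf_{A\succ0}\lambda_{\min}\big(\mathbb E[H_t]A\big)=\frac{\max\{r,0\}}{\nu}.$$
*In particular, if $r>0$ and $\gamma\lambda_1\le1$, then $\frac r\nu A^{-1}\preceq\mathbb E[H_t]\preceq A^{-1}$.*

*Proof.* Theorem 1 and (5) give
$$s\,\mathbb E[X_tX_t^T]+\nu\,\mathbb E[P_t]=kI.\tag{9}$$
The bounds on $\mathbb E[P_t]$ follow from $0\preceq X_tX_t^T\preceq I$. By (2) we have $K_t\succeq P_t$, and $K_t\preceq I$ when $\gamma\lambda_1\le1$. It remains to bound the infimum from above.

Take $A=\operatorname{diag}(1,\dots,1,\epsilon)$ and let $p=\|P_tu_d\|^2$. Then $\det(Z_t^TAZ_t)=p+\epsilon(1-p)$. For a uniform subspace, $p$ has law $\mathrm{Beta}(k/2,m/2)$. In equilibrium its density is therefore proportional to
$$p^{k/2-1}(1-p)^{m/2-1}\big(p+\epsilon(1-p)\big)^{-s/2}.\tag{10}$$
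Let $\epsilon\to0$. If $r>0$, this law tends to $\mathrm{Beta}(r/2,m/2)$, whose mean is $r/(r+m)=r/\nu$. If $r\le0$, the limiting density is not integrable at $0$, so $p\to0$ in probability.

Multiplying $A$ by a small constant leaves the law of $P_t$ unchanged and makes the second term of (2) arbitrarily small. ∎

### 3.3 Spectrum of the Metric

Theorem 2 concerns an average. We now describe the individual matrices $H_t$.

**Theorem 3.** *Suppose Assumption 1 holds and the method is in equilibrium.*

*(a) The ratio $\mu_t^+/\lambda_1$ stochastically dominates $\mathrm{Beta}(q/2,k/2)$, whose mean is $1/(M+1)$.*

*(b) With probability at least $1-8/q-2k/s$, for every $\gamma>0$,*
$$\kappa(H_tA)\ge\frac{\kappa(A)}{4(M+1)}.$$

*(c) If $r\ge0$, then $\mathbb P(\mu_t^-\le x)\le3d^{5/2}\sqrt{x/\lambda_{d-r}}$ for all $x>0$. If $r\ge2$ and $0\le\ell\le(r-1)/2$, then $\mathbb E[1/\mu_t^-]\le2m/\lambda_{d-\ell}$.*

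*(d) If $r\ge0$, then $\mu_t^-\to0$ in probability along any sequence of Hessians with $\lambda_1=1$ and $\lambda_{d-r}\to0$.*

Thus, for $r\ge0$ and $\gamma=1/\lambda_1$, the condition number of $H_tA$ is bounded in probability over a family of Hessians exactly when $\lambda_1/\lambda_{d-r}$ is bounded.

*Proof.* (a) Since $A\succeq\lambda_1u_1u_1^T$, we have $\mu_t^+\ge\lambda_1\|(I-P_t)u_1\|^2$. Let $c$ be the squared length of the projection of $u_1$ onto $\mathcal B_{t-M+1}\oplus\dots\oplus\mathcal B_{t+1}$. By the last part of Theorem 1, given this sum, $\|(I-P_t)u_1\|^2$ is distributed as $1-c+c\beta$ with $\beta\sim\mathrm{Beta}(q/2,k/2)$. This is at least $\beta$.

(b) The variance of $\beta$ is at most $2(\mathbb E\beta)^2/q$. By Chebyshev's inequality, $\mu_t^+\ge\lambda_1/(2(M+1))$ except with probability $8/q$.

Next let $y=(I-X_tX_t^T)u_d$. The vector $A^{-1/2}y$ lies in $\operatorname{span}Z_t$, so
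$$\mu_t^-\le\frac{\|y\|^2}{y^TA^{-1}y}\le\frac{\lambda_d\|y\|^2}{(u_d^Ty)^2}=\frac{\lambda_d}{1-\|X_t^Tu_d\|^2}.$$
By (9), $\mathbb E\|X_t^Tu_d\|^2\le k/s$. Hence $\mu_t^-\le2\lambda_d$ except with probability $2k/s$. Now use $\kappa(H_tA)\ge\mu_t^+/\mu_t^-$.

(c) Apply Lemma 3 to $\operatorname{span}Z_t\sim\mathcal G(m,s)$, with $J=d-r$ and $j=d-\ell$.

(d) Work in the eigenbasis of $A$ and let $A_0$ project onto the first $d-r-1$ coordinates. Then $A\preceq A_0+\lambda_{d-r}I$. By monotone convergence, the normalizing constant of $\mathcal G(m,s)$ has lower limit at least
$$\int\det(Z^TA_0Z)^{-s/2}dZ.$$

We claim this integral is infinite. Let $G$ be a standard Gaussian $d\times m$ matrix and $Z$ an orthonormal basis of its span. Then
$$\det(G^TA_0G)=\det(Z^TA_0Z)\det(G^TG),$$
with independent factors on the right. By Bartlett's decomposition, $\det(G^TA_0G)$ and $\det(G^TG)$ are each products of independent $\chi^2$ variables. Their smallest degrees of freedom are $s$ and $k+1>s$, respectively. The moment of order $-s/2$ is therefore infinite for the first and finite for the second, which proves the claim.

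On $\{\mu_t^-\ge x\}$ the unnormalized density is at most $x^{-ms/2}$. The probability of this event thus tends to zero. ∎

The obstruction in (a) has a deterministic form. It holds for arbitrary seeds in (1), including the coordinate seeds of [4], provided the blocks have rank $q$. Each $I-P_{t+i}$ dominates the projector onto $\mathcal B_{t+i+1}$, so $\sum_{i=0}^{M-1}(I-P_{t+i})\succeq P_{t+M}$. Hence $\sum_{i=0}^{M}(I-P_{t+i})\succeq I$, and for every $t\ge M$,
$$\mu_t^++\mu_{t+1}^++\dots+\mu_{t+M}^+\ge\lambda_1.\tag{11}$$

For comparison, consider the Gaussian sketch $D_t=\Omega_t$. With $M=1$, the quantity $\mu_t^+$ is the squared error of the randomized range finder applied to $A^{1/2}$. It has bounds that do not involve $\lambda_1,\dots,\lambda_{q-2}$ [7]. On the other hand, for any $M$, the matrices $\Delta_i$ and $H_t$ almost surely stay bounded as $\lambda_d\to0$ with the other eigenvalues fixed. So $\lambda_{\min}(H_tA)\to0$, however large the memory.

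## 4 Convergence

In this section $\gamma=1/\lambda_1$, so that $0\prec K_t\preceq I$. Let $w_*$ minimize $f$. Put $\delta_f(x)=f(x)-f(w_*)$ and $e_t=A^{1/2}(x_t-w_*)$, so that $\delta_f(x_t)=\|e_t\|^2/2$.

Let $\sigma\ge0$ satisfy
$$\mathbb E\big\|A^{-1/2}(\nabla^2f_S-A)z\big\|^2\le\sigma^2z^TAz\qquad\text{for all }z.$$
This condition is invariant under linear changes of variables, and $\sigma=0$ for exact gradients. We write $\mathbb E_S$ for expectation over the subsamples with the seeds fixed.

**Theorem 4.** *Suppose Assumption 1 holds.*

*(a) Let $r\ge0$ and $\theta=\lambda_{d-r}/(576\,d^5\lambda_1)$. If $r\ge2$, one may instead take $\theta=\lambda_{d-\ell}/(16m\lambda_1)$ for any $0\le\ell\le(r-1)/2$. Run Algorithm 1 with*
$$\eta=\min\Big\{1,\frac{\theta}{200\sigma^2}\Big\},\qquad N=\Big\lceil\frac2{\eta\theta}\Big\rceil.$$
*Then for almost every sequence of seeds there is a finite $C$ such that*
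$$\mathbb E_S\,\delta_f(w_j)\le C\,3^{-j}\,\delta_f(w_0)\qquad\text{for all }j.$$

*(b) Let $r<0$, let $\eta\le1$ and let $N$ be arbitrary. Start in equilibrium with $x_0-w_*$ parallel to $u_d$. Then $\mathbb E\,\delta_f(x_T)\ge\delta_f(x_0)/4$ whenever*
$$T\le\frac1{80\,d^{5/2}}\sqrt{\frac{\lambda_{d+r}}{\lambda_d}}.$$
*If $r\le-3$, the same holds whenever $T\le\lambda_{d-1}/(32k\lambda_d)$.*

*Proof.* Within outer iteration $j$,
$$e_{t+1}=(I-\eta K_t)e_t-\eta K_tA^{-1/2}(\nabla^2f_{S_t}-A)(x_t-w_j).\tag{12}$$
The matrices $K_t$ depend only on the seeds, so the last term has conditional mean zero.

(a) Number the steps of one inner loop from $0$. Put $a_t=\mathbb E_S\|e_t\|^2$, $\theta_t=\lambda_{\min}(K_t)$ and $\alpha=2\eta^2\sigma^2$. By (12),
$$a_{t+1}\le e^{-2\eta\theta_t}a_t+\alpha(a_t+a_0).$$
Since $N\le3/(\eta\theta)$, we have $N\alpha\le1/32$. Therefore $a_t+a_0\le2(1+\alpha)^Na_0\le4a_0$. Substituting this back gives
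$$a_N\le\rho_j\,a_0,\qquad \rho_j:=\exp\Big(-2\eta\sum_{t=0}^{N-1}\theta_t\Big)+\frac18.$$

In equilibrium $\theta_t=\mu_t^-/\lambda_1$, and Theorem 3(c) gives $\mathbb P(\theta_t<\theta)\le1/8$ for either choice of $\theta$. By convexity of the exponential and stationarity,
$$\mathbb E\rho_j\le\mathbb E\,e^{-2\eta N\theta_0}+\frac18\le\frac14+e^{-4}<\frac13.$$
The variables $\log\rho_j$ are bounded. By the strong law for the memory chain, their running average converges almost surely, from any start, to their equilibrium mean. By Jensen's inequality that mean is less than $\log(1/3)$. This proves (a).

(b) Normalize so that $e_0=u:=u_d$, and put $\bar e_t=\mathbb E_Se_t$. Then $\bar e_{t+1}=(I-\eta K_t)\bar e_t$, so
$$\|\bar e_{t+1}\|^2\le\|\bar e_t\|^2-\eta\,\bar e_t^TK_t\bar e_t.$$
Hence $\eta\sum_t\bar e_t^TK_t\bar e_t\le1$. By the Cauchy–Schwarz inequality,
$$1-u^T\bar e_T=\eta\sum_{t<T}u^TK_t\bar e_t\le\Big(\sum_{t<T}u^TK_tu\Big)^{1/2}.$$
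If $T\,\mathbb E[u^TK_0u]\le1/4$, it follows that $\mathbb E[u^Te_T]\ge1/2$, and so $\mathbb E\|e_T\|^2\ge1/4$.

It remains to bound $\mathbb E[u^TK_0u]$. Put $\mu=\lambda_{\min}(X_0^TAX_0)$. By (2) and the definition of $P_0$,
$$u^TK_0u\le3\|P_0u\|^2+\frac{2\lambda_d}{\lambda_1},\qquad \|P_0u\|^2\le\min\Big\{1,\frac{\lambda_d}\mu\Big\}.$$
Apply Lemma 3 to $\mathcal D_0\sim\mathcal G(k,\nu)$, for which $J=d+r$. Integrating (6) gives $\mathbb E\|P_0u\|^2\le6d^{5/2}\sqrt{\lambda_d/\lambda_{d+r}}$. Thus
$$\mathbb E[u^TK_0u]\le20\,d^{5/2}\sqrt{\lambda_d/\lambda_{d+r}}.$$
If $r\le-3$, then (7) with $j=d-1$ gives $\mathbb E[1/\mu]\le2k/\lambda_{d-1}$, so $\mathbb E[u^TK_0u]\le8k\lambda_d/\lambda_{d-1}$. ∎

The constant $C$ in part (a) includes the time needed to reach equilibrium, which we do not bound in general. For a single small eigenvalue, and under a stronger condition on the memory, equilibrium is not needed.

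**Theorem 5.** *Suppose Assumption 1 holds, the gradients are exact, $\eta=1$, and*
$$\omega:=\frac{M(q-1)}{m}\cdot\frac{\lambda_{d-1}}{\lambda_1}>1.$$
*Put*
$$h=1-\omega^{-1/2},\qquad T=\Big\lceil2+\frac{4M}{\log\omega}\log\frac{M\lambda_{d-1}}{\lambda_d}\Big\rceil.$$
*Then for every $t\ge M$, conditionally on $x_t$ and the blocks stored at time $t$,*
$$\mathbb E\,\delta_f(x_{t+T})\le\Big(1-\frac{h\lambda_{d-1}}{2\lambda_1}\Big)\delta_f(x_t).$$

*Proof.* Let $y_i$ be the squared length of the projection of $u_d$ onto $\mathcal B_i$, and put
$$p_i=\|P_iu_d\|^2=y_i+\dots+y_{i-M+1}.$$
A unit vector $z\in\operatorname{span}Z_i$ has $(u_d^Tz)^2\le1-p_i$, so $\mu_i^-\ge p_i\lambda_{d-1}$.

Let $\tau=\min\{i\ge0:p_{t+i}\ge h\}$. No step increases $\delta_f$, and step $t+\tau$ multiplies it by at most $1-h\lambda_{d-1}/\lambda_1$. By Markov's inequality, it suffices to show $\mathbb E\tau\le T/2$.

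Write $\Sigma=Z_i^TAZ_i$. The block $\mathcal B_{i+1}$ is spanned by $Z_i\Sigma^{1/2}G$, where $G$ is conditionally a standard Gaussian $m\times q$ matrix. With $z=(I-P_i)u_d$,
$$y_{i+1}=\max_{c\ne0}\frac{(u_d^TZ_i\Sigma^{1/2}Gc)^2}{\|\Sigma^{1/2}Gc\|^2}\ge\max_{c\ne0}\frac{(u_d^TZ_i\Sigma^{1/2}Gc)^2}{\lambda_1\|Gc\|^2}=\frac{z^TAz}{\lambda_1}\,\beta,$$
where $\beta$ has conditional law $\mathrm{Beta}(q/2,(m-q)/2)$. The digamma function at $x$ lies between $\log(x-\frac12)$ and $\log x$, so $\mathbb E\log\beta\ge\log((q-1)/m)$.

Since $\|z\|^2=u_d^Tz=1-p_i$, we have $z^TAz\ge(1-p_i)\max\{\lambda_{d-1}p_i,\lambda_d\}$. Consequently, whenever $p_i<h$,
$$My_{i+1}\ge\zeta\max\Big\{p_i,\frac{\lambda_d}{\lambda_{d-1}}\Big\},\qquad \mathbb E\log\zeta\ge\tfrac12\log\omega,\tag{13}$$
where $\zeta=(1-h)M\beta\lambda_{d-1}/\lambda_1$.

We use the weighted sum customary for delay recursions,
$$U_i=My_i+(M-1)y_{i-1}+\dots+y_{i-M+1}.$$
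It satisfies $U_{i+1}=U_i-p_i+My_{i+1}$ and $p_i\le U_i\le Mp_i\le M$.

Assume $\tau>0$. By (13), $\mathbb E\log U_{t+1}\ge\log(\lambda_d/\lambda_{d-1})$. For $t<i<t+\tau$, put $\varrho=p_i/U_i\in[1/M,1]$. Concavity of the logarithm gives
$$\log\frac{U_{i+1}}{U_i}\ge\log(1-\varrho+\varrho\zeta)\ge\varrho\log\zeta,$$
whose conditional mean is at least $(\log\omega)/(2M)$. Since $\log U_i\le\log M$, optional stopping at bounded times and monotone convergence yield
$$\mathbb E\tau\le1+\frac{2M}{\log\omega}\log\frac{M\lambda_{d-1}}{\lambda_d}\le\frac T2.\qquad∎$$

## 5 A Worked Example

Theorem 1 lets us compute an example exactly. Take $A=\operatorname{diag}(1,\dots,1,\epsilon)$ and $\gamma=1$, in equilibrium. Put $p=\|P_tu_d\|^2$ and $y=1-\|X_t^Tu_d\|^2$. Then $\det(X_t^TAX_t)=y+\epsilon(1-y)$, and
$$\frac1{\kappa(H_tA)}=p+\epsilon(1-p)=\frac{\epsilon}{y+\epsilon(1-y)}.$$
The law of $p$ is (10). The law of $y$ is $\mathrm{Beta}(m/2,k/2)$ reweighted by $(y+\epsilon(1-y))^{-\nu/2}$. As $\epsilon\to0$, we obtain the limits in distribution
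$$\frac1{\kappa(H_tA)}\to\mathrm{Beta}\Big(\frac r2,\frac m2\Big)\ \text{ if }r>0,\qquad \frac{\kappa(H_tA)}{\kappa(A)}\to\mathrm{Beta}\Big(\frac{|r|}2,\frac k2\Big)\ \text{ if }r<0.$$

The table evaluates these limits at the mean of the beta law, for $d=1000$ and the memory $M=5$ used in [4].

| $q$ | stored directions $k$ | $r$ | $\kappa(H_tA)$ as $\epsilon\to0$ |
|---|---|---|---|
| 30 | 150 | −670 | $0.82\,\kappa(A)$ |
| 80 | 400 | −120 | $0.23\,\kappa(A)$ |
| 100 | 500 | 100 | $6$ |
| 120 | 600 | 320 | $2.25$ |

For this Hessian, Theorem 4(b) gives a lower bound of order $1/(k\epsilon)$ iterations when $r\le-3$. When $r>M+q$, Theorem 5 gives $O(\log(1/\epsilon))$ iterations per digit, for fixed $d$, $M$ and $q$.

## 6 Extensions

For $M=1$, the stationary law survives Hessian subsampling on Gaussian data. Suppose $Y_t=A^{1/2}\Xi_tA^{1/2}D_t$, where the $\Xi_t$ are independent of each other and of the seeds. Suppose they are positive semidefinite, of rank at least $q$, and orthogonally invariant in law. Least squares with fresh centered Gaussian minibatches of size at least $q$ is an example.

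The space $\mathcal S=\mathcal B_t+\operatorname{span}(A^{1/2}\Omega_{t+1})$ does not depend on $\Xi_t$, and $\mathcal B_{t+1}=\mathcal S\cap(\Xi_t\mathcal B_t)^\perp$. Under the law of Theorem 1, $\mathcal B_t$ is uniform in $\mathcal S$. By invariance under rotations of $\mathcal S$, so is $\mathcal B_{t+1}$. Hence $\mathcal G(q,2q)$ remains stationary for $\mathcal D_t$.

We do not know the law under subsampling when $M>1$. We also do not know it for coordinate seeds, where our only bound is (11), or when stored indices may be drawn again. A general quantitative bound on the time to equilibrium is open.

The threshold requires storing about $d/2$ directions, which is too many for large problems. With a small memory, Theorem 3(b) and (11) favour Gaussian sketches as preconditioners whenever the Hessian has a few large eigenvalues.

## 7 Proof of Lemma 1

Split $\mathbb R^d=E_0\oplus\dots\oplus E_M\oplus R$ into coordinate subspaces, with $\dim E_j=q$ and $\dim R=s\ge1$. Let the last coordinate belong to $R$. Let $\Gamma_j\subset SO(d)$ be the group of rotations of $E_j\oplus R$.

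Represent the stored blocks as $\mathcal B_i=O_tE_{i\bmod(M+1)}$, with $O_t\in SO(d)$. When $A=I$, the new block is uniform in the complement of the stored ones. One step is therefore realized by multiplying $O_t$ on the right by an independent Haar element of $\Gamma_j$, where $j=(t+1)\bmod(M+1)$.

Every rotation in a coordinate plane $(a,d)$ belongs to some $\Gamma_j$. A rotation in the plane $(a,b)$ is a product of three of these, by conjugation with a quarter turn in the plane $(b,d)$. Every element of $SO(d)$ is a product of $d(d-1)/2$ coordinate-plane rotations. Hence, for some $p$, the multiplication map
$$(\Gamma_0\times\dots\times\Gamma_M)^p\to SO(d)$$
is onto. By Sard's theorem it is a submersion at some point. The law of the product over $p$ cycles thus dominates a positive multiple of Haar measure on a nonempty open set $\mathcal U$.

The set $\mathcal U$ contains a translate of a conjugation-invariant neighbourhood of the identity. Since $SO(d)$ is compact and connected, $\mathcal U^l=SO(d)$ for some $l\ge2$. The $l$-fold convolution of the indicator of $\mathcal U$ is then continuous and everywhere positive. So the product over $pl$ cycles dominates a positive multiple of Haar measure. Haar measure is invariant under translation by the starting matrix, and it induces the uniform law on tuples. ∎

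## 8 Proof of Lemma 2

Let $F$ be invertible and let $\operatorname{span}X$ be uniform. By (3), $\operatorname{span}(F^{-1}X)$ has density $|\det F|^a\det(X^TF^TFX)^{-d/2}$. Therefore
$$\int\psi\,dX=\int\psi(\operatorname{span}FX)\,|\det F|^a\det(X^TF^TFX)^{-d/2}\,dX.$$
Set $F=I+\epsilon\Theta$ and differentiate at $\epsilon=0$. The integrand is smooth and the domain compact, so this gives (4).

Now take
$$\psi=\Big(\frac{\det X^TAX}{\det X^TX}\Big)^{-b/2},$$
an expression that does not depend on the basis $X$. With $\Pi=X(X^TAX)^{-1}X^TA$, we have
$$\partial_\Theta\psi=-b\,\psi\operatorname{Tr}\big(\Theta(\Pi-XX^T)\big).$$
Since (4) holds for every $\Theta$,
$$(d-b)\,\mathbb E[XX^T]+b\,\mathbb E[\Pi]=aI.$$
The law $\mathcal G(a,b)$ is invariant under each reflection $I-2u_iu_i^T$, so $\mathbb E[XX^T]$ commutes with $A$. Conjugating by $A^{1/2}$ gives (5). ∎

## 9 Proof of Lemma 3

Let $X=[v,X']$ be a uniformly random orthonormal basis of the random subspace, so that its columns are exchangeable. Put
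$$\xi=\min_c\,(v-X'c)^TA(v-X'c).$$
Then $\det(X^TAX)=\xi\det(X'^TAX')$, and $1/\xi$ is the first diagonal entry of $(X^TAX)^{-1}$.

Condition on $X'$. Its orthogonal complement has dimension $d'=d-a+1$. On that complement $\xi=v^TSv$, where $S^{-1}$ is the compression of $A^{-1}$. By interlacing, the $i$th largest eigenvalue of $S$ is at least $\lambda_{i+a-1}$. The vector $v$ has density proportional to $\xi^{-b/2}$ on the unit sphere of the complement.

Fix $j$ with $J\le j\le d$. Let $\Theta$ project onto the leading $j-a+1$ eigenvectors of $S$. Then
$$v^TS\Theta v\le\xi,\qquad v^T\Theta v\le\min\{1,\xi/\lambda_j\},\qquad \partial_\Theta\xi=2\,(v^TS\Theta v-\xi\,v^T\Theta v).$$

Let $\chi$ be a smooth, positive, decreasing function of $\xi>0$, and put $\vartheta=-2\xi\chi'/\chi\ge0$. Apply (4) to lines in dimension $d'$, with $\psi=\xi^{-b/2}\chi$. This gives
$$\mathbb E\Big[\chi\Big(j-a+1-(b+\vartheta)\frac{v^TS\Theta v}{\xi}\Big)\Big]=\mathbb E\big[\chi\,(d'-b-\vartheta)\,v^T\Theta v\big].$$
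Using $v^TS\Theta v\le\xi$, we obtain
$$\mathbb E\big[\chi\,(j-J+1-\vartheta)\big]\le\mathbb E\big[\chi\,(d-J+1-\vartheta)\,v^T\Theta v\big].\tag{14}$$

To prove (7), take $\chi=1/\xi$, so that $\vartheta=2$. Then (14) gives
$$(j-J-1)\,\mathbb E[1/\xi]\le(d-J-1)/\lambda_j.$$
Average over $X'$ and use $\mathbb E[1/\mu]\le\mathbb E\operatorname{Tr}\big((X^TAX)^{-1}\big)=a\,\mathbb E[1/\xi]$.

To prove (6), take $j=J$ and $\chi=(1+\xi/y)^{-1/2}$ with $y>0$, so that $1-\vartheta=\chi^2$. Since $\chi\le\sqrt{y/\xi}$ and $v^T\Theta v\le\sqrt{\xi/\lambda_J}$, inequality (14) gives $\mathbb E[\chi^3]\le d\sqrt{y/\lambda_J}$. Hence
$$\mathbb P(\xi\le y)\le2^{3/2}d\sqrt{y/\lambda_J}.$$
If $\mu\le x$, then some diagonal entry of $(X^TAX)^{-1}$ is at least $1/(ax)$. By exchangeability,
$$\mathbb P(\mu\le x)\le a\,\mathbb P(\xi\le ax)\le3d^{5/2}\sqrt{x/\lambda_J}.\qquad∎$$

## References

[1] N. Anari, S. Oveis Gharan and A. Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. *COLT*, 2016.

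[2] Y. Chikuse. The matrix angular central Gaussian distribution. *Journal of Multivariate Analysis* 33, 1990.

[3] M. Dereziński and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM Journal on Mathematics of Data Science* 6, 2024.

[4] R. M. Gower, D. Goldfarb and P. Richtárik. Stochastic block BFGS: squeezing more curvature out of data. *ICML*, 2016. arXiv:1603.09649.

[5] R. M. Gower and P. Richtárik. Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms. *SIAM Journal on Matrix Analysis and Applications* 38, 2017.

[6] S. Gratton, A. Sartenaer and J. Tshimanga. On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides. *SIAM Journal on Optimization* 21, 2011.

[7] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* 53, 2011.

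[8] D. Lin, H. Ye and Z. Zhang. Explicit convergence rates of greedy and random quasi-Newton methods. *Journal of Machine Learning Research* 23, 2022.

[9] C. Liu, C. Chen and L. Luo. Symmetric rank-$k$ methods. arXiv:2303.16188.

[10] S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd edition, Chapters 16–17. Cambridge University Press, 2009.

[11] P. Moritz, R. Nishihara and M. I. Jordan. A linearly-convergent stochastic L-BFGS algorithm. *AISTATS*, 2016.

[12] J. Rieger. Generalized Gearhart–Koshy acceleration for the Kaczmarz method. *Mathematics of Computation* 92, 2023.

[13] Y. Sun, D. Han and J. Xie. Connecting randomized iterative methods with Krylov subspaces. arXiv:2505.20602.

[14] R. Zhao, W. B. Haskell and V. Y. F. Tan. Stochastic L-BFGS: improved convergence rates and practical acceleration strategies. arXiv:1704.00116.
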